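# How Many Temporal Resolutions Does Continuous Value Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) showed that finite-horizon Monte-Carlo evaluation of a continuous-time linear quadratic system, with $B$ observations and the best single step-size, has mean-squared error of order $B^{-2/3}$. We determine how far this can be improved by any estimator when $L$ different step-sizes are available. If the state is observed and its dimension is between $3$ and order $B^{2/3}$, the minimax error is $\Theta(B^{-1+3^{-L}})$, with constants independent of $L$. Two step-sizes give $B^{-8/9}$, three give $B^{-26/27}$, and $\log_3\log B+O(1)$ are necessary and sufficient for the rate $1/B$. If only costs are observed, the optimal exponent is $2L/(2L+1)$, and the rate $1/B$ requires $\Omega(\log B)$ step-sizes. Methods that use the state are therefore polynomially better than all methods that use costs alone, but only once a second step-size is available. The same rates hold for the discounted infinite horizon.

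## 1 Introduction

A system that runs in continuous time can be recorded at only finitely many instants. Zhang et al. (2023) asked how far apart these instants should be when a policy must be evaluated from $B$ records. For Monte-Carlo evaluation of a linear quadratic regulator (LQR) with step-size $h$, they found a squared bias of order $h^2$ and a variance of order $1/(hB)$. The best finite-horizon mean-squared error (MSE) is then of order $B^{-2/3}$. They left open what can be gained from temporal-difference learning, system identification or non-uniform sampling, and what happens under partial observation.

With no restriction on timing, there is an elementary improvement. Recording each episode once, at a uniformly random time, gives an unbiased estimate with MSE $O(1/B)$. That scheme uses a new step-size for every record, which a sensor with a few sampling modes cannot do. We study the range between these extremes, where the gaps between records take at most $L$ values.

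Our first contribution is the minimax MSE for every $L$ when states are observed. The upper bound comes from a new multi-resolution estimator. The lower bound shows that any $L$ step-sizes leave some time scale poorly measured. Our second contribution is the optimal exponent when only costs are observed, which is governed by simultaneous Diophantine approximation of the step-sizes.

| Number of step-sizes | $1$ | $2$ | $3$ | fixed $L$ |
|---|---|---|---|---|
| States observed | $B^{-2/3}$ | $B^{-8/9}$ | $B^{-26/27}$ | $B^{-1+3^{-L}}$ |
| Costs observed | $B^{-2/3}$ | $B^{-4/5}$ | $B^{-6/7}$ | $B^{-2L/(2L+1)}$ |

### 1.1 Related Work

The closest work is Zhang et al. (2023), whose model and data budget we adopt. Ayoub et al. (2024) subsample Monte-Carlo returns adaptively, and Poiani et al. (2023) divide a budget among trajectories of different lengths. Zhao et al. (2025) insert a randomly timed measurement into each gap to remove integration bias. Mou (2025) and Yao and Zhu (2026) bound discretization and statistical errors at a single step-size, and the latter again obtain an exponent of $2/3$. Zhou et al. (2025) identify linear systems at an interval chosen from prior knowledge of the dynamics, with a lower bound in terms of running time. We know of no published minimax analysis in terms of the number of step-sizes. In discrete time, Tu and Recht (2019) separate particular model-based and model-free LQR methods by factors depending on dimension and horizon. Our separation concerns the exponent of $B$ and covers every estimator that sees only costs.

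Several ingredients are classical. Aliasing of sampled linear systems was studied by Phillips (1973) and Hansen and Sargent (1983), and its removal by random sampling by Shapiro and Silverman (1960). Hwang et al. (1993) vary a linear drift while preserving the stationary law, as our first construction does. Our estimator draws on interval-doubling identities (Van Loan, 1978), double sampling (Baird, 1995) and multilevel budget allocation (Giles, 2008). Its doubly exponential scales resemble the grids of batched bandits (Perchet et al., 2016).

## 2 Policy Evaluation with Several Step-Sizes

Under a fixed linear policy, the closed-loop system and its value are
$$
dX(t)=AX(t)\,dt+\sigma\,dW(t),\quad X(0)=0,\qquad V=\int_0^\tau\gamma^t g(t)\,dt, \tag{1}
$$
where $g(t)=\mathbb E[X(t)^\top QX(t)]$. Here $A\in\mathbb R^{n\times n}$ is stable, $\sigma>0$, and $Q$ is positive semidefinite. The covariance $\Sigma(t)$ of $X(t)$ satisfies
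$$
\Sigma(s+t)=\Sigma(s)+e^{As}\Sigma(t)e^{A^\top s}, \tag{2}
$$
so $\Sigma$ and $g$ are nondecreasing. We fix the unit of cost by requiring $g\le1$ on $[0,\tau)$ and impose no other bound on the system. After rescaling time, the *finite-horizon setting* is $(\tau,\gamma)=(1,1)$ and the *infinite-horizon setting* is $(\tau,\gamma)=(\infty,e^{-1})$.

**Designs.** An *$L$-rate design* fixes step-sizes $h_1,\dots,h_L>0$ in advance and runs independent episodes from $X(0)=0$. An episode is a sequence of steps. Each step lasts one of the times $h_l$ and ends with a record, and there are at most $B$ steps in total. Episodes may differ in length and may mix step-sizes. The schedule may be randomized but does not depend on the observations. Theorem 3.3 treats adaptive choices.

**Minimax error.** We write
$$
\mathrm{MSE}^{\rm state}(n,L,B)=\inf_{\text{design},\,\hat V}\ \sup_{(A,\sigma,Q)}\ \mathbb E\big[(\hat V-V)^2\big]
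$$
when each record is the state $X(t)$, and $\mathrm{MSE}^{\rm cost}(n,L,B)$ when it is the cost $X(t)^\top QX(t)$. The estimator knows $\sigma$ and $Q$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Characterizing the Minimax Mean-Squared Error

### 3.1 Finite-Horizon Setting

Each additional step-size divides the gap between the optimal exponent and $1$ by three.

**Theorem 3.1 (Finite-horizon minimax MSE).** *There is an absolute constant $c_0>0$ such that, for all $L\ge1$ and $3\le n\le c_0B^{2/3}$,*
$$
c\,B^{-1+3^{-L}}\ \le\ \mathrm{MSE}^{\rm state}(n,L,B)\ \le\ C\,B^{-1+3^{-L}}.
$$
*The lower bound holds for all $n\ge3$ and $B\ge1$.*

The proof is in Appendices B and C. We describe its two halves here.

**The estimator.** For an interval $J$, put $S(J)=\int_J\gamma^t\Sigma(t)\,dt$, so that $V=\operatorname{tr}(QS([0,\tau]))$. Let $w=\int_0^h\gamma^t dt$ and $\Phi_i=e^{Aih}$. For integers $0\le a<b$, identity (2) gives
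$$
S([ah,bh])=\sum_{i=a}^{b-1}\gamma^{ih}\Big[w\,\Sigma(ih)+\Phi_i\,S([0,h])\,\Phi_i^\top\Big]. \tag{3}
$$
A grid of spacing $h$ reveals everything on the right except the single matrix $S([0,h])$. That matrix can be estimated from short episodes on a finer grid.

Given an estimate $\hat S$ of $S([0,h])$, run $2m$ new episodes of $b$ steps of size $h$. Let $\hat\Sigma_i$ be the empirical second moment of $X(ih)$. Let $\hat\Phi_i$ and $\hat\Phi_i'$ be the least-squares coefficients of $X((i+1)h)$ on $X(h)$, computed from the first and last $m$ episodes respectively. The *lift* of $\hat S$ to $[ah,bh]$ is
$$
\sum_{i=a}^{b-1}\gamma^{ih}\Big[w\,\hat\Sigma_i+\hat\Phi_i\,\hat S\,\hat\Phi_i'^{\top}\Big]. \tag{4}
$$
No regression is needed if $\hat S=0$.

Choose $1=h_0>h_1>\dots>h_L$ with integer ratios and start from $\hat S_L=0$. For $l=L,\dots,1$, lift $\hat S_l$ to $[0,h_{l-1}]$ using step-size $h_l$, and call the result $\hat S_{l-1}$. Output $\hat V=\operatorname{tr}(Q\hat S_0)$. If level $l$ uses $B_l$ records, then under the conditions checked in Appendix B,
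$$
\sqrt{\mathrm{MSE}}\ \le\ h_L+C\sum_{l=1}^L\sqrt{\frac{h_{l-1}^3}{h_lB_l}}. \tag{5}
$$
For $L=1$ this is the estimator, and the trade-off, of Zhang et al. The cube in (5) produces the exponent $3^{-L}$.

**The lower bound.** We use two three-dimensional systems with relaxation time $s$ that differ by a rotation of order $\theta$. Their values differ by order $s\theta$. A step $h\ll s$ carries information of order $\theta^2h/s$ about which system is present. A step $h\gg s$ carries exponentially little, because the stationary laws agree. Tuning $s$ also makes one chosen step-size exactly uninformative. A pigeonhole argument then finds an $s$ at which all $L$ step-sizes are weak.

Since the constants do not depend on $L$, we may let $L$ grow with $B$.

**Corollary 3.2 (Number of step-sizes).** *Let $B\to\infty$ with $3\le n\le c_0B^{2/3}$. Then $\mathrm{MSE}^{\rm state}=O(1/B)$ if and only if $L\ge\log_3\log B-O(1)$.*

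Indeed, both conditions say that $3^{-L}\log B$ is bounded.

**Adaptive step-sizes.** Zhang et al. propose tuning the step-size on pilot data. In the worst case, choosing the step-sizes from data does not change the exponent.

**Theorem 3.3 (Adaptive lower bound).** *Let $n\ge3(L+1)$ and $B\ge3$. Suppose that every step-size and every reset may depend on the past records and on random bits, provided that each run uses at most $B$ steps and at most $L$ distinct step-sizes. Then every estimator has worst-case MSE at least*
$$
\frac{c\,B^{-1+3^{-L}}}{(L+1)^5\log^4B}.
$$

The proof is in Appendix C.3.

### 3.2 Infinite-Horizon Setting

With discounting, only the last lift changes. We lift $\hat S_1$ to each interval $[k,k+1]$ with $k<\frac12\log B$, using geometrically fewer episodes as $k$ grows.

**Theorem 3.4 (Infinite-horizon minimax MSE).** *Theorems 3.1 and 3.3 and Corollary 3.2 also hold in the infinite-horizon setting.*

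Appendix B.3 proves the upper bound, and Appendix C treats both horizons together. For a fixed system, Zhang et al. obtain the discounted rate $B^{-4/5}$ up to logarithms. Theorem 3.4 shows that no single-rate design attains this uniformly over stable systems, whereas two step-sizes already beat it uniformly.

## 4 From States to Costs: A Slower Hierarchy

### 4.1 Cost Observations

The lift uses the state to carry fine-scale information from the start of an episode to all later times. Without the state, additional step-sizes help much less.

**Theorem 4.1 (Minimax MSE from costs).** *In both settings, for all $L,B\ge1$ and $n\ge C\log(2B)$,*
$$
c\,B^{-2L/(2L+1)}\ \le\ \mathrm{MSE}^{\rm cost}(n,L,B)\ \le\ CL\,B^{-2L/(2L+1)}.
$$
*The upper bound holds in every dimension. The lower bound holds even if the output $Q^{1/2}X(t)$ is recorded.*

The lower bound covers higher-order quadrature, extrapolation and multilevel Monte-Carlo applied to the costs. It implies that MSE $O(1/B)$ requires $L=\Omega(\log B)$, exponentially more than in Corollary 3.2.

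For the upper bound, each episode walks to a random time by following its digits in base $r\approx B^{1/(2L+1)}$. For the lower bound, Dirichlet's theorem supplies a frequency of order at most $r^L$ at which every available step is within $1/r$ of a whole number of periods. We hide a change of cost at phases that take order $r$ steps to reach. Appendices D.1 and D.2 give the proofs.

### 4.2 High-Dimensional Systems

Some bound on the dimension is necessary in Theorem 3.1. In high dimension, the useful coordinates can be concealed among irrelevant ones.

**Theorem 4.2 (High dimension).** *In both settings, the bounds of Theorem 4.1 also hold for $\mathrm{MSE}^{\rm state}(n,L,B)$ when $n\ge CB$.*

The proof is in Appendix D.3.

### 4.3 Guidelines for Choosing the Step-Sizes

With states and two step-sizes, spend about half the budget on full episodes with $h_1\asymp B^{-1/9}$. Spend the rest on episodes of duration $h_1$, sampled with $h_2\asymp B^{-4/9}$. With costs only, take $h_1\asymp B^{-1/5}$ and $h_2\asymp B^{-2/5}$, and randomize the number of steps of each size. Neither rule needs knowledge of the system's time scales.

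## 5 Conclusions

The exponent $2/3$ of Zhang et al. is the common first term of two sequences of optimal exponents: $1-3^{-L}$ with states and $2L/(2L+1)$ with costs.

These are worst-case results. The hard systems depend on the budget and the design, and can have very fast modes, so a fixed system may admit a better rate. The constants have not been optimized. We have not determined the state-observation rate for $n\le2$ or for $B^{2/3}\ll n\ll B$. For cost observations, the bounds differ by a factor $L$, and the lower bound uses a rank-one $Q$ and step-sizes fixed in advance. Whether random or adaptive step-sizes improve that exponent remains open.

# Appendix

## A Standard Facts

**(F1) Two-point bound** (see Tsybakov, 2009). Let $P,P'$ be the laws of the data under systems, or mixtures of systems, with the same $(\sigma,Q)$ and with values $V,V'$. For any event $E$,
$$
\max\big\{\mathbb E_P[(\hat V-V)^2\mathbf 1_E],\ \mathbb E_{P'}[(\hat V-V')^2\mathbf 1_E]\big\}\ge\tfrac14(V-V')^2\big(P(E)-\mathrm{TV}(P,P')\big).
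$$
To see this, integrate $(\hat V-V)^2+(\hat V-V')^2\ge(V-V')^2/2$ over $E$ against $\min(dP,dP')$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, so $\mathrm{KL}\le1/2$ forces worst-case MSE at least $(V-V')^2/8$.

**(F2) Gaussian divergence.** If $\Gamma,\Gamma'\succeq\lambda I$, then
$$
\mathrm{KL}\big(N(\mu,\Gamma)\,\|\,N(\mu',\Gamma')\big)\le|\mu-\mu'|^2/\lambda+\|\Gamma-\Gamma'\|_F^2/\lambda^2 .
$$
Indeed, with $v=\mu-\mu'$ and $\Delta=\Gamma-\Gamma'$, the two directed divergences sum to $\frac12v^\top(\Gamma^{-1}+\Gamma'^{-1})v+\frac12\operatorname{tr}(\Gamma^{-1}\Delta\Gamma'^{-1}\Delta)$.

**(F3) Wishart matrices** (Muirhead, 1982). Let $Z$ be $m\times n$ with independent standard normal entries. If $m\ge n$, then $Z^\top Z$ has a density on the symmetric matrices. If $m\ge n+2$, then $\mathbb E(Z^\top Z)^{-1}=I/(m-n-1)$.

**(F4) Dirichlet's theorem** (Schmidt, 1980). For real $x_1,\dots,x_L$ and an integer $N\ge1$, some integer $1\le q\le N^L$ satisfies $\operatorname{dist}(qx_l,\mathbb Z)\le1/N$ for all $l$.

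## B Upper Bounds with State Observations

### B.1 The Error of One Lift

For a random matrix $Y$, define
$$
\|Y\|_{(t)}=\sup\big\{\|x^\top Yy\|_{L^2}:\ x^\top\Sigma(t)x\le1,\ y^\top\Sigma(t)y\le1\big\},
$$
where $x,y$ are deterministic. Diagonalizing $\Sigma(t)^{1/2}Q\Sigma(t)^{1/2}$ writes $Q=\sum_k\lambda_kx_kx_k^\top$ with $\lambda_k\ge0$, $\sum_k\lambda_k=g(t)$ and $x_k^\top\Sigma(t)x_k=1$. Hence
$$
\|\operatorname{tr}(QY)\|_{L^2}\le g(t)\,\|Y\|_{(t)}. \tag{6}
$$

**Lemma B.1.** *Let $\varepsilon=\|\hat S-S([0,h])\|_{(h)}$. Suppose either that $\hat S=0$ and $m\ge1$, or that $\varepsilon\le h/\sqrt n$ and $m\ge2n+2$. Then the lift $\hat S(J)$ to $J=[ah,bh]$ satisfies*
$$
\|\hat S(J)-S(J)\|_{(bh)}\le\gamma^{ah}\big(\varepsilon+10\,|J|/\sqrt m\big).
$$

*Proof.* Fix $x,y$ admissible in the norm $\|\cdot\|_{(bh)}$ and put $U=\Sigma(h)^{1/2}$. Define
$$
x_i=U\Phi_i^\top x,\quad y_i=U\Phi_i^\top y,\quad \xi_i=U(\hat\Phi_i-\Phi_i)^\top x,\quad \eta_i=U(\hat\Phi_i'-\Phi_i)^\top y .
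$$
By (2), $\sum_{i<b}|x_i|^2=x^\top\Sigma(bh)x\le1$, and likewise for $y$. Let $G=U^{-1}\hat SU^{-1}$ and $\bar G=U^{-1}S([0,h])U^{-1}$. Monotonicity of $\Sigma$ gives $0\preceq\bar G\preceq hI$. Subtracting (3) from (4), we find that $x^\top(\hat S(J)-S(J))y$ equals
$$
\sum_{i=a}^{b-1}\gamma^{ih}\Big[w\,x^\top(\hat\Sigma_i-\Sigma(ih))y+x_i^\top(G-\bar G)y_i+\xi_i^\top Gy_i+x_i^\top G\eta_i+\xi_i^\top G\eta_i\Big].
$$

A product of two centred jointly Gaussian variables with variances at most $1$ has variance at most $2$. So the first term in the bracket has $L^2$ norm at most $h/\sqrt m$. The second has norm at most $\varepsilon|x_i||y_i|$, and these bounds sum to at most $\varepsilon$. If $\hat S=0$, the other terms vanish.

Otherwise, note that $X((i+1)h)-\Phi_iX(h)$ is independent of $X(h)$ and has law $N(0,\Sigma(ih))$. Let $Z$ be the matrix whose rows are the $m$ whitened regressors $U^{-1}X(h)$. Then $\xi_i=(Z^\top Z)^{-1}Z^\top e$, where $e$ is independent of $Z$ and has independent centred entries of variance at most $1$. By (F3), $\mathbb E\xi_i\xi_i^\top\preceq(2/m)I$. The same holds for $\eta_i$.

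For a unit vector $v$, both $|Gv|$ and $|G^\top v|$ have $L^2$ norm at most $h+\sqrt n\,\varepsilon\le2h$. In particular, $\mathbb E\|G\|_F^2\le4nh^2$. Since $\xi_i$, $\eta_i$ and $G$ are independent, the third and fourth terms each have norm at most $2h\sqrt{2/m}$. The fifth has norm at most $(2/m)\,2h\sqrt n\le2h\sqrt{2/m}$. Summing over $i$ and using $1+6\sqrt2<10$ finishes the proof. ∎

### B.2 Finite Horizon: Upper Bound in Theorem 3.1

Take $c_0=10^{-6}$, so that $B\ge10^9$, and put $\rho=B^{3^{-L}}$. We may assume $\rho\ge2$. If not, use the largest $L'<L$ with $B^{3^{-L'}}\ge2$. Then $B^{3^{-L'}}<8$, so this costs at most a factor $8$.

At level $l$, run $2m_l$ episodes of $r_l$ steps of size $h_l$, where
$$
r_l=\big\lceil4\rho^{3^{l-1}}\big\rceil,\qquad h_l=\frac{h_{l-1}}{r_l},\qquad m_l=\Big\lfloor\frac{(2^{-l}+2^{l-L-1})B}{52\,r_l}\Big\rfloor .
$$
This uses at most $B/13$ records. We have $r_l\le5\rho^{3^{l-1}}$ and $2^{L-l}\rho^{3^{l-1}}\le\rho^{3^{L-1}}=B^{1/3}$. The floor loses at most a factor $2$, so
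$$
m_l\ge\frac{B^{2/3}}{1040}\ge400n,\qquad m_l\ge\frac{2^{-l}B}{520\,\rho^{3^{l-1}}},\qquad h_l^2\le16^{-l}\rho^{1-3^l}. \tag{7}
$$

Let $\varepsilon_l=\|\hat S_l-S([0,h_l])\|_{(h_l)}$. Lemma B.1 applies at level $L$ because $\hat S_L=0$. Moreover $\varepsilon_L\le h_L\le h_{L-1}/(4\sqrt n)$, since $r_L\ge4B^{1/3}$. Suppose that the lemma applies at level $l$ and that $\varepsilon_l\le h_{l-1}/(4\sqrt n)$. Then
$$
\varepsilon_{l-1}\le\varepsilon_l+10h_{l-1}/\sqrt{m_l}\le h_{l-1}/\sqrt n .
$$
For $l\ge2$ this gives both hypotheses at level $l-1$, because $r_{l-1}\ge4$. By induction and (7), for every $j$,
$$
\varepsilon_j\le h_L+10\sum_{l=1}^L\frac{h_{l-1}}{\sqrt{m_l}}\le\sqrt{\rho/B}\,\Big(1+C\sum_{l\ge1}8^{-l/2}\Big)\le C\sqrt{\rho/B}. \tag{8}
$$
Taking $j=0$ and applying (6) proves (5) and the upper bound. ∎

### B.3 Infinite Horizon: Upper Bound in Theorem 3.4

Keep the parameters of B.2 and the estimate $\hat S_1$. For each integer $0\le k<\frac12\log B$, lift $\hat S_1$ to $[k,k+1]$ with step-size $h_1$ and $m=\lfloor e^{-k/3}m_1\rfloor$. Output the trace of $Q$ times the sum of these lifts. Since $\sum_k(k+1)e^{-k/3}<13$, the total number of records is at most $B$.

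We have $e^{-k/3}\ge B^{-1/6}$. If $L=1$, then $\hat S_1=0$ and $m\ge1$. If $L\ge2$, then (7) gives $m_1\ge B^{8/9}/1040$, so $e^{-k/3}m_1\ge B^{2/3}/1040$ and $m\ge2n+2$. Lemma B.1 applies in both cases. The omitted tail of $V$ is at most $B^{-1/2}$. By (6), (7) and (8),
$$
\|\hat V-V\|_{L^2}\le B^{-1/2}+\sum_{k\ge0}e^{-k}\Big(\varepsilon_1+\frac{Ce^{k/6}}{\sqrt{m_1}}\Big)\le C\sqrt{\rho/B}.\qquad∎
$$

## C Lower Bounds with State Observations

### C.1 A Three-Dimensional Family

Let
$$
F=\begin{pmatrix}-1&-1&0\\1&-1&-2\\0&2&-4\end{pmatrix},\qquad
R_\theta=\begin{pmatrix}\cos\theta&-\sin\theta&0\\\sin\theta&\cos\theta&0\\0&0&1\end{pmatrix},\qquad D=\operatorname{diag}(2,2,8).
$$
Then $F+F^\top=-D$, so $\|e^{Fu}\|\le e^{-u}$. The matrix $D$ commutes with $R_\theta$. The characteristic polynomial of $F+2I$ is $\lambda^3+2\lambda$, with roots $0$ and $\pm i\sqrt2$. Therefore
$$
e^{Fp}=e^{-2p}I\qquad\text{for }p=\sqrt2\,\pi. \tag{9}
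$$

The system with parameters $(s,\theta)$ is
$$
dZ=s^{-1}R_\theta FR_\theta^\top Z\,dt+s^{-1/2}D^{1/2}dW,\qquad Z(0)=0,
$$
with cost $(|Z|^2+Z_1^2)/4$. In the coordinates $X=s^{1/2}D^{-1/2}Z$, it has the form (1) with $\sigma=1$ and with $Q$ independent of $\theta$.

Put $H(u)=e^{Fu}e^{F^\top u}$. Since $H'(u)=-e^{Fu}De^{F^\top u}$, a step of duration $su$ from $z$ has law
$$
N\big(R_\theta e^{Fu}R_\theta^\top z,\ R_\theta(I-H(u))R_\theta^\top\big).
$$
In particular, $\mathbb E|Z(t)|^2\le3$ and $g\le1$. Define $\phi(u)=0$ if $u$ is an integer multiple of $p$, and $\phi(u)=ue^{-u}$ otherwise.

**Lemma C.1.** *There is an absolute $s_0>0$ such that the following hold in both settings, for $0<s\le s_0$ and $0<\theta\le1/2$.*

1. *The values of the systems $(s,\theta)$ and $(s,-\theta)$ differ by at least $s\theta/96$.*
2. *The KL divergence between their transitions from $z$ over time $h$ is at most $C\theta^2(1+|z|^2)\phi(h/s)$.*

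*Proof.* (1) The expected costs at time $su$ differ by $\frac12\sin(2\theta)H_{12}(u)$. The values therefore differ by
$$
\frac s2\sin(2\theta)\int_0^{\tau/s}\gamma^{su}H_{12}(u)\,du .
$$
The matrix $\bar H=\int_0^\infty H(u)\,du$ is the unique solution of $F\bar H+\bar HF^\top=-I$. Substitution verifies that
$$
\bar H=\frac1{24}\begin{pmatrix}11&1&0\\1&9&2\\0&2&4\end{pmatrix}.
$$
By dominated convergence, the integral above tends to $1/24$ as $s\to0$. Choose $s_0$ so that it is at least $1/48$ for $s\le s_0$, and use $\sin2\theta\ge\theta$.

(2) Let $u=h/s$. If $u$ is a multiple of $p$, the transitions coincide by (9). In general, if $M_0$ commutes with every $R_\theta$, then
$$
\|R_\theta MR_\theta^\top-R_{-\theta}MR_{-\theta}^\top\|\le4\theta\|M-M_0\|.
$$
For $u\le1$ we have $\|e^{Fu}-I\|\le Cu$ and $\|I-H(u)-uD\|\le Cu^2$. So the means differ by at most $C\theta u|z|$ and the covariances by at most $C\theta u^2$. For $u\ge1$, the corresponding bounds are $4\theta e^{-u}|z|$ and $4\theta e^{-2u}$. Both covariances are at least $(1-e^{-2u})I$, so (F2) gives the claim. ∎

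To work in a larger dimension, append independent stable coordinates that carry no cost and have the same law under both systems.

### C.2 Lower Bounds in Theorems 3.1 and 3.4

Order the step-sizes as $h_1\ge\dots\ge h_L$ and set $h_{L+1}=0$. With $\rho=B^{3^{-L}}$, define
$$
t_j=s_0\,\rho^{(1-3^j)/2},\qquad\text{so that}\qquad t_{j+1}/t_j=\rho^{-3^j}. \tag{10}
$$
Let $j\in\{0,\dots,L\}$ be the least index with $h_{j+1}<t_{j+1}$. Then $h_l\ge t_l$ for $1\le l\le j$.

If $j=0$, set $s=t_0/p$. Otherwise set $s=h_j/(p\lceil h_j/t_j\rceil)$. In both cases $t_j/(2p)\le s\le t_j/p$. Each step-size falls into one of three cases.

- For $l>j$, we have $\phi(h_l/s)\le t_{j+1}/s\le2p\,\rho^{-3^j}$.
- For $l=j$, the ratio $h_l/s$ is a multiple of $p$, so $\phi(h_l/s)=0$.
- For $l<j$, we have $h_l/s\ge t_{j-1}/t_j=\rho^{3^{j-1}}$. Since $\phi(u)\le5u^{-3}$, this gives $\phi(h_l/s)\le5\rho^{-3^j}$.

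Condition on the schedule, and apply the chain rule, Lemma C.1 and $\mathbb E|Z(t)|^2\le3$. The laws of all the data under $(s,\pm\theta)$ have divergence at most $C\theta^2B\rho^{-3^j}$.

Take $\theta^2=c\rho^{3^j}/B$ with $c$ small. Since $\rho^{3^j}\le B$, we have $\theta\le1/2$, and the divergence is at most $1/2$. By (F1), the worst-case MSE is at least
$$
c\,s^2\theta^2\ge c\,\rho^{1-3^j}\rho^{3^j}/B=c\,\rho/B.\qquad∎
$$

### C.3 Adaptive Designs: Proof of Theorem 3.3

An adaptive learner may wait for a large state, so we first bound the states it can reach. Let $\Psi(z)=e^{|z|^2/4}$. In time units of $s$, the generator $\mathcal L$ of the system in C.1 satisfies
$$
\mathcal L\Psi=(3-z^\top Dz/8)\Psi\le(3-|z|^2/4)\Psi\le C-\Psi .
$$
By Itô's formula and localization, a step of any length raises the conditional expectation of $\Psi$ by at most $C$. A reset does not raise it. So $\mathbb E\Psi(Z)\le CB$ at the start of each step, and Jensen's inequality gives
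$$
\mathbb E|Z|^2\le C\log B. \tag{11}
$$

With $t_j$ as in (10), define for $0\le j\le L$
$$
s_j=\frac{t_j}{\log B},\qquad\theta_j^2=\frac{c\,\rho^{3^j}}{B(L+1)^2\log^2B}.
$$
Let $P$ be the law of the data for the direct sum of the $L+1$ systems $(s_j,\theta_j)$, with the total cost divided by $L+1$. Let $P_j$ be the law when $\theta_j$ is replaced by $-\theta_j$.

Let $E_j$ be the event that no step-size lies in $(t_{j+1},t_j]$. These $L+1$ intervals are disjoint, so some $E_j$ occurs on every run. Fix $j$ with $P(E_j)\ge1/(L+1)$.

Stop the learner just before its first step with a size in this interval. This changes nothing on $E_j$. For every step $h$ that it does take, either $h/s_j\le\rho^{-3^j}\log B$ or $h/s_j>\log B$. In both cases $\phi(h/s_j)\le\rho^{-3^j}\log B$. By the chain rule, Lemma C.1 and (11), the stopped laws have divergence at most $C\theta_j^2B\rho^{-3^j}\log^2B$. For small $c$, their total variation distance is at most $1/(2L+2)$.

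The two values differ by at least $s_j\theta_j/(96(L+1))$. Applying (F1) on $E_j$ gives MSE at least $c\,s_j^2\theta_j^2/(L+1)^3$, which is the stated bound. The argument covers both horizons. ∎

## D Cost Observations

### D.1 Upper Bound in Theorem 4.1

Let $r=\lceil B^{1/(2L+1)}\rceil$ and $h_l=r^{-l}$. For each integer $0\le k<\tau$, run $M_k=\lfloor2^{-k}B/(4Lr)\rfloor$ episodes. Each draws an independent $U$ uniformly from $\{0,\dots,r^L-1\}\,r^{-L}$ and walks to time $k+U$. Using the base-$r$ digits of $U$, this takes at most $(k+1)Lr$ steps. The total is at most $B$, because $\sum_k(k+1)2^{-k}=4$.

Estimate $\int_k^{k+1}\gamma^tg(t)\,dt$ by the average of $\gamma^{k+U}$ times the final cost, or by $0$ if $M_k=0$. The integrand has variation at most $2\gamma^k$ on this interval, so for $M_k\ge1$ the bias is at most $2\gamma^kr^{-L}$. The cost is a positive semidefinite Gaussian quadratic form, so its second moment is at most $3g^2\le3$. Whether or not $M_k=0$, the $L^2$ error is at most
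$$
C\gamma^k\big(r^{-L}+\sqrt{2^kLr/B}\big).
$$
In the finite-horizon setting only $k=0$ occurs. In the infinite-horizon setting the sum over $k$ converges, since $\sqrt2<e$. Squaring gives the bound. ∎

### D.2 Lower Bound in Theorem 4.1

**Step 1: a function that is small on short episodes.** Let $N=\lfloor B^{1/(2L+1)}\rfloor$. Apply (F4) to $2h_1,\dots,2h_L$ and put $\nu=2q\le2N^L$. The time $t$ of the $k$-th record of any episode satisfies
$$
\operatorname{dist}(\nu t,\mathbb Z)\le k/N. \tag{12}
$$

Fix a smooth, even, $1$-periodic function $\chi^\circ\ge0$ that vanishes on $[-1/4,1/4]$ but not identically. Scale it so that its cosine coefficients satisfy $\sum_j(1+j)|a_j^\circ|\le1$. Convolve it with the probability density on $\mathbb R/\mathbb Z$ proportional to $\cos^{2d}(\pi x)$. The result is
$$
\chi(x)=\sum_{j=0}^da_j\cos(2\pi jx),\qquad|a_j|\le|a_j^\circ|,\qquad a_0=a_0^\circ>0 .
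$$
The normalizing integral is $\binom{2d}d4^{-d}\ge1/(2d+1)$. Hence $0\le\chi(x)\le(2d+1)\cos^{2d}(\pi/8)$ when $\operatorname{dist}(x,\mathbb Z)\le1/8$. Choose $d\le C\log(2N)$ so that $\chi^2\le1/N$ on this set. Put
$$
\psi(t)=te^{-t}\chi(\nu t),\qquad\delta=\tfrac1{12}B^{-L/(2L+1)}.
$$
Since $\delta\nu\le1$, both $\psi$ and $\delta\psi'$ have norm at most $C$ in $L^2(0,\infty)$.

**Step 2: two systems.** Let $\beta=2+1/\min_lh_l$. Let $\mathcal E$ be the span of $e^{-\beta t}$ and the functions $t^ie^{-t}\cos(2\pi j\nu t)$ and $t^ie^{-t}\sin(2\pi j\nu t)$, for $i\in\{0,1\}$ and $0\le j\le d$. Its dimension is $4d+3\le n$. Add decaying exponentials until the dimension is $n$. The space $\mathcal E$ is closed under differentiation.

For each sign, let $f_\pm$ be the vector of functions with the following entries:

- (a) the function $\psi\pm\delta\psi'$;
- (b) the functions $\sqrt{|a_j|}\,e^{-t}\cos(2\pi j\nu t)$ and $\sqrt{|a_j|}\,e^{-t}\sin(2\pi j\nu t)$, for $0\le j\le d$;
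- (c) the function $\sqrt{2\beta}\,e^{-\beta t}$;
- (d) a fixed basis of $\mathcal E$, scaled so that its squared $L^2$ norms sum to $1$.

Set $y_\pm(t)=\int_0^tf_\pm(t-v)^\top dW(v)$. Its variance is at most an absolute constant $C_1$.

Each $y_\pm$ is the first coordinate of a system (1). To see this, note that an orthogonal transformation of $f_\pm$ does not change the law of $y_\pm$. The entries span $\mathcal E$, so such a transformation makes all but the first $n$ vanish and gives $f_\pm(0)=\sigma e_1$. The remaining entries are a basis of $\mathcal E$. Thus $f_\pm'=A_\pm^\top f_\pm$, where $A_\pm$ has the eigenvalues of differentiation on $\mathcal E$ and is stable. It follows that $f_\pm(t)=\sigma e^{A_\pm^\top t}e_1$, so $y_\pm$ has the law of $X_1$.

The constant $\sigma=|f_\pm(0)|$ is the same for both signs, because $\psi(0)=0$. Take $Q=e_1e_1^\top/C_1$. Then $g\le1$, and observing $Q^{1/2}X$ is equivalent to observing $y_\pm$.

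**Step 3: the values differ.** For $t\le t'$, the part of the covariance of $y_\pm$ that depends on the sign is
$$
\pm\delta\int_0^t\big[\psi'(t-v)\psi(t'-v)+\psi(t-v)\psi'(t'-v)\big]dv=\pm\delta\,\psi(t)\psi(t').
$$
So the covariance is $K(t,t')\pm\delta\psi(t)\psi(t')$. Here $K$ is the covariance obtained by replacing entry (a) with the two entries $\psi$ and $\delta\psi'$. The interval $[1/2,1]$ consists of exactly $q$ periods of $\chi(\nu t)$, so
$$
V_+-V_-=\frac{2\delta}{C_1}\int_0^\tau\gamma^t\psi(t)^2dt\ge c\,\delta\int_0^1\chi^2\ge c\,\delta a_0^2\ge c\,\delta .
$$

**Step 4: the laws are close.** Consider an episode with $k$ records. Let $\mathbf K$ and $\boldsymbol\psi$ be the restrictions of $K$ and $\psi$ to its record times, and put $\alpha=\boldsymbol\psi^\top\mathbf K^{-1}\boldsymbol\psi$. We bound $\alpha$ in two ways.

The entries (b) contribute to $K$ the product of the two kernels
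$$
\sum_j|a_j|\cos(2\pi j\nu(t-t'))\qquad\text{and}\qquad\int_0^{t\wedge t'}e^{-(t-v)}e^{-(t'-v)}dv .
$$
By Cauchy–Schwarz and $\sum_j|a_j|\le1$, the first dominates $\chi(\nu t)\chi(\nu t')$ in the positive semidefinite order. The second dominates $2\,te^{-t}\,t'e^{-t'}$, again by Cauchy–Schwarz, since $te^{-t}=\int_0^te^{-(t-v)}e^{-v}dv$ and $\int_0^\infty e^{-2v}dv=1/2$. The Schur product theorem gives $\mathbf K\succeq2\boldsymbol\psi\boldsymbol\psi^\top$, so $\alpha\le1/2$.

At the record times, entry (c) contributes a first-order autoregression started at $0$. Its coefficients lie in $[0,e^{-1}]$ and its innovation variances are at least $1-e^{-2}$. Its covariance is therefore at least $(1-e^{-2})(1+e^{-1})^{-2}I\succeq I/3$. Hence $\alpha\le3|\boldsymbol\psi|^2$.

If $k\le N/8$, then (12) gives $|\boldsymbol\psi|^2\le k/N$. If $k>N/8$, then $1/2\le4k/N$. So in all cases $\alpha\le\min(1/2,\,4k/N)$.

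After whitening by $\mathbf K$, the two laws of the episode differ in one direction only, where their variances are $1\pm\delta\alpha$. By (F2), their divergence is at most $16\delta^2\alpha^2\le32\delta^2k/N$. Summing over episodes, conditionally on the schedule, gives
$$
\mathrm{KL}\le32\delta^2B/N\le64/144<1/2,
$$
where we used $B^{1/(2L+1)}\le2N$. Now (F1) and Step 3 give MSE at least $c\delta^2$. ∎

### D.3 Proof of Theorem 4.2

The upper bound follows from D.1, since states determine costs. For the lower bound, take the two systems of D.2 in dimension $n-2B$. Append $B$ independent cost-free copies of the stable block
$$
d\xi=(-\xi+\kappa\eta)\,dt+\sigma\,dW',\qquad d\eta=-\eta\,dt+\sigma\,dW''.
$$
Apply one uniformly random orthogonal transformation to coordinates $2,\dots,n$, the same in all episodes. This preserves stability, $\sigma$, $Q$ and $V_\pm$. We obtain two mixtures of admissible systems.

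Fix a schedule with $B'\le B$ records. Let $\mathbf y$ list their first coordinates, and let $G$ be the $B'\times B'$ Gram matrix of their remaining coordinates. By orthogonal invariance, the conditional law of the data given $(\mathbf y,G)$ is the same under both mixtures. Write $G=\Xi\Xi^\top+G'$, where $\Xi$ is the $B'\times B$ array of sampled $\xi$ values. The matrix $G'$ depends only on the sampled $\eta$ values and the original coordinates.

As $\kappa\to\infty$, the samples of $(\xi/\kappa,\eta)$ converge in total variation to those of $(\zeta,\eta)$, where $d\zeta=(-\zeta+\eta)\,dt$. Indeed, these are centred Gaussian vectors with converging covariances, and the limit is nonsingular because the pair $(\zeta,\eta)$ is controllable from $W''$. Up to $o(1)$ in total variation, we may therefore replace $\kappa^{-2}G$ by $YY^\top+\kappa^{-2}G'$, where $Y$ is the array of sampled $\zeta$ values.

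Given the sampled $\eta$ values and the original coordinates, $Y$ has a density. By (F3), so does $YY^\top$. Continuity of translation in $L^1$ and dominated convergence now show that $(\mathbf y,\kappa^{-2}G)$ converges in total variation to $(\mathbf y,YY^\top)$.

In this limit, $Y$ is independent of $\mathbf y$ and has the same law for both signs. By D.2, the distance between the two mixtures is therefore at most $1/2+o(1)$. There are finitely many schedules, so a single $\kappa$ makes it at most $3/4$ for all of them. Applying (F1) gives MSE at least $c\delta^2$, as required. ∎
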